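\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}

\def\pr{\mathbb{P}}
\def\E{\mathbb{E}}
\def\ii#1{\mathbb{I}\left[#1\right]}
\def\Cov{\mathrm{Cov}}
\def\ch{\mathrm{ch}}
\def\pa{\mathrm{pa}}
\def\rf#1{\mathrm{rf}(#1)}
\def\raw{\mathrm{raw}}

\title{A short proof of the reformulation theorem\\ for deep locally connected ReLU networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Relating backpropagation in a deep nonlinear network to the distribution of its data is a basic problem in deep learning theory. The reformulation theorem of Tian (2018) gives one such relation: under three conditions, the activations and gradients of a locally connected ReLU network, averaged over the latent events of a teacher, satisfy closed recursions. We give a proof of a few lines, with the same hypotheses and conclusion. The hypotheses force the events of adjacent layers to be nested. The forward recursion then reduces to an equality of two means, and the backward recursion to the law of total expectation. We also recover the matrix form, show that half of the decorrelation condition is redundant, and show that the teacher can discard information only at its lowest level.
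\end{abstract}

\section{Introduction}
Deep networks with local receptive fields are trained on labels alone, although their inputs often have a hierarchy of parts. To study how training responds to this hierarchy, it helps to write backpropagation in terms of the parts and not the pixels.

\citet{tian2018} does so in a teacher-student setting. The teacher attaches a discrete variable to each receptive field, and the student's activations and gradients are averaged conditionally on these variables. The main result, Theorem~2 (Reformulation), says that the averages obey forward and backward recursions of their own. The matrix model of that paper, and its applications to expressibility and disentanglement, are built on this theorem.

Related ideas appear in later work. \citet{tian2019} derive a gradient recursion when the teacher is itself a ReLU network, \citet{tian2020} study conditional mean activations in a latent tree model, and \citet{zhang2026} propagate conditional mean gradients under a sufficiency condition. These works use other models or hypotheses. The only earlier proof of the reformulation theorem that we know is the original one.

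That proof is elementary, but takes thirty displayed lines and two separate conditional independence arguments. The forward argument expands the law of a child region as a mixture over child events. The backward argument factors the law of the whole image through the parent region, integrates out the remaining pixels, and expands the law of the parent region as a second mixture.

Our proof rests on an observation that is not made there: \emph{under the hypotheses, each parent event lies inside a single child event}. Compared with the original, \textbf{(1)} the two conditional independence hypotheses are used once, in one identity that serves both passes; \textbf{(2)} the forward pass needs no mixture; and \textbf{(3)} the backward pass is an average over a partition. This last step is valid for every integrable function, so the gradient need not first be localized to the parent region.

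The model and the recursions are Tian's, and we handle the gate in the same way, by direct use of decorrelation. The nesting is an instance of the folklore fact that a variable conditionally independent of itself is determined by the conditioning variable; see \citet{dawid1980} for the general calculus of conditional independence. No result from the cited papers is used in our proofs.

Sec.~\ref{sec:basic} fixes the notation, Sec.~\ref{sec:teacher} states the theorem and its matrix form, and Sec.~\ref{sec:app} examines what the hypotheses mean. Proofs are in the Appendix, with the main one in Sec.~\ref{sec:proof}.

\section{Basic formulation}
\label{sec:basic}
\subsection{General setting}
The input $x$ has an arbitrary distribution $\pr$, for instance the empirical distribution of a dataset. The student is a finite feedforward network, in which node $j$ has children $\ch(j)$ in the layer below and parents $\pa(j)$ in the layer above. Its activation $f_j$, gate $f'_j$ and gradient $g_j$ are functions of $x$. For a non-input node $j$ and a non-output node $k$,
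\begin{equation}
f_j=f'_j\,\underbrace{\sum_{k\in\ch(j)}w_{jk}f_k}_{f_j^\raw},
\qquad
g_k=f'_k\,\underbrace{\sum_{j\in\pa(k)}w_{jk}g_j}_{g_k^\raw}.
\label{eq:bp}
\end{equation}
The gate is $f'_j=\ii{f_j^\raw>0}$ at a ReLU node, and is $1$ at an input node or a linear node. The weight update is $\Delta w_{jk}=\E[f_kg_j]$. Activations and gradients are taken to be integrable, as is $f_kg_j$ when we discuss $\Delta w_{jk}$. We omit biases: a bias adds the same constant to the forward sums in Eqn.~\ref{eq:bp} and Eqn.~\ref{eq:forward}, and the proof is unchanged.

\subsection{Locally Connected Network}
Node $j$ has a receptive field, or region, $\alpha=\rf{j}$, and $x_\alpha$ denotes the part of the input in it. Both $f_j$ and $f'_j$ are functions of $x_\alpha$, whereas $g_j$ may depend on all of $x$. If $k\in\ch(j)$ and $\beta=\rf{k}$, then $x_\beta$ is a part of $x_\alpha$, and we write $\beta\in\ch(\alpha)$ and $\alpha\in\pa(\beta)$. Regions may overlap and may have several parents. Throughout, $\alpha$ stands for $\rf{j}$ and $\beta$ for $\rf{k}$, also inside sums over $j$ or $k$.

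\section{Teacher-Student Setting}
\label{sec:teacher}
\subsection{Summarizations and Their Cells}
The teacher assigns to each region a discrete \emph{summarization} $z_\alpha=z_\alpha(x_\alpha)$. Above the lowest level, $z_\alpha$ is a function of $(z_\beta)_{\beta\in\ch(\alpha)}$, and the top summarization is the label.

A \emph{cell} of $\alpha$ is an event $A=\{z_\alpha=a\}$ of positive probability. Two cells \emph{meet} if their intersection has positive probability. Inclusions and partitions are understood up to null sets. We identify a value of $z_\alpha$ with its cell, and set
\begin{equation}
f_j(A)=\E[f_j\mid A],\qquad f'_j(A)=\E[f'_j\mid A],\qquad g_j(A)=\E[g_j\mid A].
\end{equation}

\citet{tian2018} first replaces a gradient $g$ at node $j$ by its marginalized version $\bar g=\E[g\mid x_\alpha]$. This makes no difference to the statement below. By definition, $\E[h\bar g]=\E[hg]$ for bounded functions $h$ of $x_\alpha$. Taking $h=\ii{A}$ and $h=\ii{A}f'_j$ shows that $g$ and $\bar g$ have the same mean on $A$ and the same covariance with the gate on $A$.

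\subsection{Averaging over Cells}
\begin{theorem}[Reformulation; \citealp{tian2018}, Theorem~2]
\label{thm:main}
Assume the following, where the first two conditions are imposed whenever $\beta\in\ch(\alpha)$ and a cell $A$ of $\alpha$ meets a cell $B$ of $\beta$.
\begin{itemize}
\item \textbf{Focus of knowledge}. $\pr(x_\beta\in\cdot\mid A\cap B)=\pr(x_\beta\in\cdot\mid B)$.
\item \textbf{Broadness of knowledge}. $\pr(x_\alpha\in\cdot\mid A\cap B)=\pr(x_\alpha\in\cdot\mid A)$.
\item \textbf{Decorrelation}. For each node $k$, conditionally on each cell of $\rf{k}$, the gate $f'_k$ is uncorrelated with $f_k^\raw$ and with $g_k^\raw$, where these are defined.
\end{itemize}
Then, for every non-input node $j$ and every non-output node $k$,
\begin{subequations}
\label{eq:main}
\begin{align}
f_j(z_\alpha)&=f'_j(z_\alpha)\sum_{k\in\ch(j)}w_{jk}\,\E_{z_\beta|z_\alpha}[f_k(z_\beta)],\label{eq:forward}\\
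g_k(z_\beta)&=f'_k(z_\beta)\sum_{j\in\pa(k)}w_{jk}\,\E_{z_\alpha|z_\beta}[g_j(z_\alpha)].\label{eq:backward}
\end{align}
\end{subequations}
\end{theorem}

The first two conditions both describe the law of $x_\beta$ on $A\cap B$. Read together, they say that $x_\beta$ has the same law on $A$ as on $B$. The proof tests this identity on two functions of $x_\beta$: the activation $f_k$ and the indicator of $B$.

\subsection{Matrix Formulation}
Let $F_\alpha$, $D_\alpha$ and $\tilde G_\alpha$ have rows indexed by the cells $A$ of $\alpha$ and columns by its nodes $j$, with entries $f_j(A)$, $f'_j(A)$ and $\pr(A)g_j(A)$. Put $(P_{\alpha\beta})_{AB}=\pr(B\mid A)$ and $(W_{\beta\alpha})_{kj}=w_{jk}$, and write $\circ$ for the entrywise product.

\begin{theorem}[Matrix Form; cf.\ \citealp{tian2018}, Theorem~4]
\label{thm:matrix}
Under the conditions of Thm.~\ref{thm:main},
\begin{equation}
\begin{gathered}
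F_\alpha=D_\alpha\circ\sum_{\beta\in\ch(\alpha)}P_{\alpha\beta}F_\beta W_{\beta\alpha},\qquad
\tilde G_\beta=D_\beta\circ\sum_{\alpha\in\pa(\beta)}P_{\alpha\beta}^T\tilde G_\alpha W_{\beta\alpha}^T,\\
\Delta W_{\beta\alpha}=(P_{\alpha\beta}F_\beta)^T\tilde G_\alpha+C_{\beta\alpha},
\end{gathered}
\label{eq:matrix}
\end{equation}
where $(C_{\beta\alpha})_{kj}=\sum_A\pr(A)\,\Cov(f_k,g_j\mid A)$. If each input activation is constant on the cells of its region, then $C_{\beta\alpha}=0$.
\end{theorem}

The original derivation drops $C_{\beta\alpha}$ by assuming that $f_k$ and $g_j$ are also conditionally uncorrelated. Its boundary condition $f_k=\ii{z_\beta=k}$ at the input layer already suffices, by the last sentence of the theorem.

\section{Applications to the hypotheses}
\label{sec:app}
Working on cells also gives two of the conditions a concrete meaning.

\begin{theorem}[Meaning of the Conditions]
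\label{thm:meaning}
\textbf{\emph{(1)}} Broadness holds for a pair $\beta\in\ch(\alpha)$ iff $z_\beta$ is almost surely a function of $z_\alpha$. \textbf{\emph{(2)}} At a ReLU node, $f'_j$ and $f_j^\raw$ are uncorrelated on a cell iff $f'_j$ is almost surely constant on that cell.
\end{theorem}

\textbf{Loss of information.} By (1), each row of $P_{\alpha\beta}$ has a single nonzero entry, equal to $1$. Moreover, $z_\alpha$ and the list of its children's summarizations determine each other. So a teacher that satisfies broadness can discard information only at its lowest level. The gradual loss of information described in \citet[Sec.~3.2]{tian2018} lies outside the hypotheses of the theorem, whichever proof is used.

Loss at the lowest level is possible. Take independent positive pixels, quantize each one, let $z_\alpha$ list the quantized pixels in $\alpha$, and give the student positive weights. Focus follows from independence, broadness from (1), and decorrelation from the fact that all gates equal $1$.

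\textbf{A redundant condition.} A constant is uncorrelated with every integrable variable. By (2), the decorrelation of $f'_k$ and $g_k^\raw$ therefore follows from that of $f'_k$ and $f_k^\raw$, and it can be deleted from Thm.~\ref{thm:main}.

\section{Conclusion and future work}
Focus and broadness together say that a child region has the same law on a parent cell as on any child cell that it meets. This identity makes the cells nested and gives both recursions of the reformulation theorem. The nesting also limits the theorem's scope. A natural next step is to bound the error in the recursions for teachers that lose information at every level.

\section{Appendix}
\setcounter{theorem}{0}

\subsection{Reformulation}
\label{sec:proof}
\begin{theorem}[Reformulation]
Focus, broadness and decorrelation imply Eqn.~\ref{eq:main}.
\end{theorem}
\begin{proof}
Let $k\in\ch(j)$, and let a cell $A$ of $\alpha$ meet a cell $B$ of $\beta$. An integrable function $h$ of $x_\beta$ is also a function of $x_\alpha$, so broadness and then focus give
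\begin{equation}
\E[h\mid A]=\E[h\mid A\cap B]=\E[h\mid B].
\label{eq:key}
\end{equation}
With $h=\ii{B}$ this reads $\pr(B\mid A)=1$, that is, $A\subseteq B$. Hence $z_\beta$ is constant on $A$, and $B$ is partitioned by the cells of $\alpha$ that meet it. Now Eqn.~\ref{eq:key} with $h=f_k$, and the law of total expectation over this partition, give respectively
\begin{equation}
\E[f_k\mid A]=f_k(B)=\E_{z_\beta|A}[f_k(z_\beta)],
\qquad
\E[g_j\mid B]=\sum_{A'\subseteq B}\pr(A'\mid B)\,g_j(A')=\E_{z_\alpha|B}[g_j(z_\alpha)].
\label{eq:edge}
\end{equation}
Average the two identities of Eqn.~\ref{eq:bp} over a cell $A$ and a cell $B$ respectively. The gates factor out by decorrelation, and Eqn.~\ref{eq:edge} evaluates each summand. The result is Eqn.~\ref{eq:main}.
\end{proof}

\subsection{Matrix form}
\begin{theorem}[Matrix Form]
The conditions of Thm.~\ref{thm:main} imply Eqn.~\ref{eq:matrix}. If each input activation is constant on the cells of its region, then $C_{\beta\alpha}=0$.
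\end{theorem}
\begin{proof}
The first identity is Eqn.~\ref{eq:forward}, entry by entry. For the second, multiply Eqn.~\ref{eq:backward} at the cell $B$ by $\pr(B)$ and use $\pr(B)\pr(A\mid B)=\pr(B\mid A)\pr(A)$. For the third,
\begin{equation}
\E[f_kg_j]=\sum_A\pr(A)\Big(\E[f_k\mid A]\,g_j(A)+\Cov(f_k,g_j\mid A)\Big),
\end{equation}
and $\E[f_k\mid A]=(P_{\alpha\beta}F_\beta)_{Ak}$ by Eqn.~\ref{eq:edge}.

Finally, suppose that the activation of every child $k$ of $j$ is constant on the cells of $\rf{k}$. By nesting, each such $f_k$ is constant on each cell $A$ of $\alpha$. Then $\Cov(f_k,g_j\mid A)=0$, and $f_j$ is constant on $A$ as well. Induction from the input layer gives $C_{\beta\alpha}=0$ throughout.
\end{proof}

\subsection{Meaning of the conditions}
\begin{theorem}[Meaning of the Conditions]
\textbf{\emph{(1)}} Broadness holds for a pair $\beta\in\ch(\alpha)$ iff $z_\beta$ is almost surely a function of $z_\alpha$. \textbf{\emph{(2)}} At a ReLU node, $f'_j$ and $f_j^\raw$ are uncorrelated on a cell iff $f'_j$ is almost surely constant on that cell.
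\end{theorem}
\begin{proof}
For (1), let $A$ meet $B$. Since $\ii{B}$ is a function of $x_\alpha$, broadness gives $\pr(B\mid A)=\pr(B\mid A\cap B)=1$, so $z_\beta$ is constant on $A$. Conversely, if $z_\beta$ is a function of $z_\alpha$, then $A\cap B=A$ whenever $A$ meets $B$, and broadness follows.

Part (2) is an equality case of Chebyshev's covariance inequality, which we check directly. Write $f_j^\raw=u^+-u^-$ in positive and negative parts, and let $p=\pr(f_j^\raw>0\mid A)$. Since $f'_jf_j^\raw=u^+$,
\begin{equation}
\Cov(f'_j,f_j^\raw\mid A)=(1-p)\,\E[u^+\mid A]+p\,\E[u^-\mid A].
\end{equation}
If $0<p<1$, the first term is positive and the second is nonnegative. If $p\in\{0,1\}$, the gate is constant on $A$ and the covariance vanishes.
\end{proof}

\end{document}
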